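\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue}

\newtheorem{thm}{Theorem}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PO}{\ensuremath{\mathcal{PO}\text{-}\mathcal{ASL}}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Pre}{\mathrm{Pre}}

\title{A One-Deviation Proof of Profit-Optimality\\ for Multiunit Social Law Auctions with Regular Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Wu, Huang and Wang on auctions for synthesizing social laws. In their setting, unit costs are independent, with positive densities on bounded intervals and nondecreasing virtual costs. The theorem says that their mechanism \PO{}, with ties broken consistently, is truthful and individually rational, and that no Bayesian incentive compatible and individually rational mechanism has a larger expected profit. Their proof, like the textbook proof of Myerson's theorem, first derives an envelope formula for the payments of every competing mechanism. We remove this step. We test the competitor against a single deviation, in which the type at quantile $su$ imitates the type at quantile $u$. With $k$ agents, this shows that it earns at most $s^{-k}$ times the profit of \PO{}, for every $s\in(0,1)$. The only calculus needed is the product rule for $tF(t)$, where $F$ is a cost distribution function. Separately, we give a closed form for the payments when virtual costs are strictly increasing, and we repair an error in the integer program proposed for the allocation.
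\end{abstract}

\section{Introduction}

A social law coordinates a multi-agent system by forbidding some of the agents' actions. The designer gains from the properties of the restricted system, while the agents bear the cost of the restrictions. When these costs are private, the designer has to buy the restrictions from agents who may overstate them. Wu, Huang and Wang~\cite{WHW} model this task, for objectives in Alternating-time Temporal Logic (ATL), as an auction with three features:
\begin{itemize}
\item[1)] \emph{Several units per seller}: a law may forbid many actions of the same agent.
\item[2)] \emph{One private number per seller}: each agent has a cost per forbidden action, drawn independently from a known regular prior.
\item[3)] \emph{A profit objective}: the designer maximizes the expected value of the law net of payments.
\end{itemize}
Their main theorem~\cite[Theorem~7 and Corollary~9]{WHW} states that the mechanism \PO{} is truthful, individually rational (IR), and optimal among all Bayesian-Nash incentive compatible (BNIC) and IR mechanisms.

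The difficulty is the comparison with \emph{all} such mechanisms. Following Myerson~\cite{Mye}, they first describe every BNIC mechanism. They show that its expected allocation is monotone, recover its payments by Riemann sums, rearrange the resulting double integral, and determine the sign of a boundary term~\cite[Lemmas~3--5]{WHW}. For truthfulness in dominant strategies they quote a second characterization~\cite{AT}. The theorem, however, needs only one inequality about the competitor, and this inequality can be obtained directly.

Our contributions are the following.
\begin{itemize}
\item[1)] We bound the profit of any BNIC and IR mechanism by averaging one incentive constraint per type (Lemma~\ref{lm-upper}). None of the four steps above is used. This is the new part of the proof.
\item[2)] Together with the usual threshold-price argument, given in full (Lemma~\ref{lm-prices}), this proves the main theorem under the assumptions of~\cite{WHW} (Theorem~\ref{thm-main}). No result from mechanism design is quoted. We make explicit two conventions that the statement needs, on ties and on bids outside the support.
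\item[3)] We add two short results on computation. For strictly increasing virtual costs the prices have a closed form (Theorem~\ref{thm-pay}). The integer linear program (ILP) of~\cite{WHW} can return a wrong law (Example~\ref{ex-ilp}), and we give a correct one (Theorem~\ref{thm-ilp}).
\end{itemize}
The representation lemma and the $FP^{NP}$-completeness results of~\cite{WHW} play no part in the main theorem, and we do not revisit them.

We first discuss earlier work and recall the model. We then state the two lemmas and the main theorem, and turn to computation. Examples are in Appendix~\ref{app-ex} and proofs are in Appendix~\ref{app-proofs}.

\section{Related Work}

Social laws go back to Shoham and Tennenholtz~\cite{ST}, and were formulated in ATL by van der Hoek, Roberts and Wooldridge~\cite{HRW}. \AA gotnes and Wooldridge~\cite{AW} turned their synthesis into an optimization problem with costs and weighted objectives. Wu, Cao, Sun and Wang~\cite{WCSW} treated private costs by Bayesian mechanism design, and~\cite{WHW} extends that work to ATL and multiple units.

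On the auction side, the main theorem is a procurement instance of Myerson's theorem for regular priors~\cite{Mye}. The shortest earlier proof we know for continuous types replaces the Riemann sums by convexity. An agent's expected utility is a supremum of affine functions, so it is absolutely continuous, and its derivative is given almost everywhere by the allocation. One substitutes this envelope formula into the payment, integrates by parts, and applies IR to the boundary term; see~\cite[Chapter~5]{Kri} and~\cite{MS}. Our proof has no counterpart to these steps, and it establishes no continuity, convexity or differentiability of the competitor. We do keep two classical ideas. Quantiles and the reading of virtual costs as marginal costs are due to Bulow and Roberts~\cite{BR}. Threshold prices for monotone allocations are standard~\cite{Mye,AT}.

Bounding revenue by a weighted sum of selected incentive constraints is also an established method. Cai, Devanur and Weinberg~\cite{CDW} recover virtual values on finite type spaces from a dual flow between adjacent types, and our deviation can be viewed as a continuous relative of that flow. Bergemann, Brooks and Morris~\cite{BBM} bound the revenue of first-price auctions through one family of deviations. Closest in technique is the path-based relaxation of Balseiro, Besbes and Castro~\cite{BBC}, who keep one report per type to study approximate incentive compatibility with one buyer. What we add is the choice of path: all quantiles are multiplied by the same constant. The imitating types then follow the prior conditioned on an event, so no multipliers have to be solved for and the entire error is a factor $s^{-k}$. We are not aware of an earlier proof by this argument.

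Our upper bound uses only the constraints against overbidding. That one direction suffices is known. For one agent see Moore~\cite{Moo} and Kr\"ahmer and Strausz~\cite{KS}. For many agents, Yoon~\cite{Yoo} uses linear programming duality on finite type spaces, and Berzack, Oshman and Talgam-Cohen~\cite{BOT} use a one-sided envelope theorem and rearrangements. The last two papers also cover irregular priors, which neither~\cite{WHW} nor the present paper does.

\section{Preliminaries}

We recall the setting of~\cite{WHW}. Example~\ref{ex-basic} in the appendix illustrates it.

\subsection{Social laws and their values}

\noindent\textbf{Structures:} A concurrent game structure $S$ has agents $1,\dots,k$, a finite set $Q$ of states labeled with propositions, and an initial state $q_s$. At state $q$, agent $i$ has a finite nonempty set $\varepsilon_i(q)$ of actions, and a joint action $\vec m$ leads to the state $\delta(q,\vec m)$.

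\medskip
\noindent\textbf{Social laws:} A law $\eta$ forbids a proper subset $\eta_i(q)$ of each $\varepsilon_i(q)$, which leaves a structure $S\dag\eta$. The finite set of laws is $\mathcal{SL}_S$. It includes the \emph{empty law}, which forbids nothing. The number $n_i(\eta)=\sum_q|\eta_i(q)|$ of units bought from agent $i$ ranges from $0$ to $N_i=\sum_q(|\varepsilon_i(q)|-1)$.

\medskip
\noindent\textbf{Values:} A feature set $\mathcal F$ is a finite set of ATL formulas with nonnegative weights. The value $v(\eta)$ is the total weight of those true at $q_s$ in $S\dag\eta$. For the main theorem, $v$ may be any nonnegative function on $\mathcal{SL}_S$.

\subsection{Costs}\label{sec-costs}

\noindent\textbf{Regular priors:} The following assumptions hold throughout. The unit costs $x_1,\dots,x_k$ are independent. Each $x_i$ has a positive density $f_i$ on $X_i=[0,\omega_i]$, with distribution function $F_i$. The \emph{virtual cost}
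\[
\lambda_i(t)=t+\frac{F_i(t)}{f_i(t)}
\]
is nondecreasing on $X_i$. Positivity of $f_i$ is implicit in~\cite{WHW}, where this quotient is used. We do not assume that $f_i$ is continuous.

\medskip
\noindent\textbf{The product rule:} The absolutely continuous function $tF_i(t)$ has derivative $\lambda_i(t)f_i(t)$ almost everywhere. Hence
\begin{equation}\label{eq-product}
bF_i(b)-aF_i(a)=\int_a^b\lambda_i(t)f_i(t)\,dt\qquad(0\le a\le b\le\omega_i).
\end{equation}

\section{Mechanism Design}

\subsection{Social law auctions}

A mechanism maps each bid profile $x\in X_1\times\dots\times X_k$, measurably, to a law $\hat R(x)$ and payments $P_i(x)\ge0$. Write $R_i(x)=n_i(\hat R(x))$. If agent $i$ has unit cost $c$, its utility is $P_i(x)-cR_i(x)$.

\medskip
\noindent\textbf{Incentives:} For $t\in X_i$ let
\[
r_i(t)=\E_{x_{-i}}[R_i(t,x_{-i})],\qquad p_i(t)=\E_{x_{-i}}[P_i(t,x_{-i})],\qquad \hat u_i(t)=p_i(t)-t\,r_i(t).
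\]
The mechanism is \emph{BNIC} if $\hat u_i(c)\ge p_i(t)-c\,r_i(t)$ for all $i$ and all $c,t\in X_i$. It is \emph{IR} if $\hat u_i\ge0$ for all $i$. It is \emph{truthful} if bidding the true cost maximizes an agent's utility whatever the others bid, and \emph{ex post IR} if the utility of that bid is always nonnegative. Averaging over $x_{-i}$ shows that the last two properties imply the first two.

\medskip
\noindent\textbf{Profit:} The designer's profit is $\sigma(x)=v(\hat R(x))-\sum_iP_i(x)$.

\subsection{Truthfulness and profit-optimality}

Define the virtual profit of a law, and its maximum, by
\[
g(\eta,x)=v(\eta)-\sum_{i=1}^k\lambda_i(x_i)\,n_i(\eta),\qquad G(x)=\max_{\eta\in\mathcal{SL}_S}g(\eta,x).
\]
The empty law shows that $G\ge0$, and clearly $G\le\max_\eta v(\eta)$. Algorithm~\ref{alg-po} is the mechanism of~\cite{WHW}.

\begin{algorithm}[h]
\caption{The \PO{} mechanism of Wu, Huang and Wang}\label{alg-po}
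\begin{algorithmic}
\STATE \textbf{Input:} a bid profile $x$
\STATE 1. Select a law $\hat R^*(x)$ that maximizes $g(\cdot,x)$.
\STATE 2. Pay each agent $i$ the amount $\displaystyle P_i^*(x)=x_iR_i^*(x)+\int_{x_i}^{\omega_i}R_i^*(t,x_{-i})\,dt$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Two conventions:} First, ties are broken \emph{consistently}, that is, by a measurable rule that sees the bids only through their virtual costs. A fixed order on the laws will do. If every $\lambda_i$ is strictly increasing, all measurable rules are consistent. Otherwise some convention is needed, since arbitrary choices on an interval where $\lambda_i$ is constant could make $R_i^*$ increase with the bid.

Second, the payment integral is written in~\cite{WHW} with upper limit $+\infty$. Above $\omega_i$ the density is zero, so we read the virtual cost as infinite and $R_i^*$ as zero. Example~\ref{ex-basic} shows that continuing the formula for $\lambda_i$ beyond $\omega_i$ can overpay.

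\medskip
\noindent\textbf{The two halves of the proof:} Once the other bids are fixed, \PO{} offers agent $i$ one price for each unit. This observation and~\eqref{eq-product} give the first half.

\begin{lm}\label{lm-prices}
\PO{} is truthful and ex post IR, and its expected profit is $\E[G(x)]$.
\end{lm}

For the second half, fix $s\in(0,1)$ and suppose that an agent whose cost has quantile $su$ bids the cost of quantile $u$. Conditional on its quantile being at most $s$, its bid then follows the prior exactly, so it collects the same average payment as a truthful agent. The remaining types have nonnegative utility by IR. Comparing with truthful bidding gives a linear inequality in which the expected payment has coefficient $1$ on one side and $s$ on the other. Solving it for the expected payment leads to the following bound.

\begin{lm}\label{lm-upper}
Every BNIC and IR mechanism satisfies $\E[\sigma(x)]\le s^{-k}\,\E[G(x)]$ for all $s\in(0,1)$.
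\end{lm}

Letting $s$ tend to $1$ yields the main theorem.

\begin{thm}[Wu, Huang and Wang]\label{thm-main}
For independent regular costs as in Section~\ref{sec-costs}, \PO{} with consistent tie-breaking is truthful and ex post IR, hence BNIC and IR. No BNIC and IR mechanism has a larger expected profit.
\end{thm}

\section{Computation}

Nothing in this section is needed for Theorem~\ref{thm-main}.

\subsection{Payments from allocations}

Fix $i$ and $x_{-i}$. With the convention $\sup\emptyset=0$, the price of the $j$th unit is
\begin{equation}\label{eq-theta}
\theta_j=\sup\{t\in X_i: R_i^*(t,x_{-i})\ge j\}\qquad(1\le j\le N_i).
\end{equation}
The proof of Lemma~\ref{lm-prices} shows that $P_i^*(x)$ is the sum of the first $R_i^*(x)$ prices. For $0\le n\le N_i$, let $v_n$ be the maximum of $v(\eta)-\sum_{h\ne i}\lambda_h(x_h)n_h(\eta)$ over the laws with $n_i(\eta)=n$. In~\cite[Theorems~14 and~15]{WHW} the payment is obtained from these numbers by a recursion involving $\lambda_i^{-1}$. The familiar max--min formula for the slopes of a concave majorant gives each price at once.

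\begin{thm}\label{thm-pay}
If $\lambda_i$ is strictly increasing, then $\theta_j=\sup\{t\in X_i:\lambda_i(t)<\tau_j\}$, where
\[
\tau_j=\max_{j\le n\le N_i}\ \min_{0\le m<j}\ \frac{v_n-v_m}{n-m}.
\]
\end{thm}

\subsection{An ILP for the allocation}\label{sec-ilp}

\noindent\textbf{Fixed points:} ATL formulas are built from propositions by $\neg$, $\vee$ and the three operators below. Let $[\varphi]$ be the set of states satisfying $\varphi$. For a coalition $A$, let $\Pre_A(Z)$ be the set of states at which $A$ has a joint action forcing the next state into $Z$. Alur, Henzinger and Kupferman~\cite{AHK} show that, in a finite structure:
\begin{itemize}
\item[1)] $[\coal{A}\bigcirc\psi]=\Pre_A([\psi])$;
\item[2)] $[\coal{A}\Box\psi]$ is the greatest fixed point of $Z\mapsto[\psi]\cap\Pre_A(Z)$;
\item[3)] $[\coal{A}\psi\,\mathcal U\chi]$ is the least fixed point of $Z\mapsto[\chi]\cup([\psi]\cap\Pre_A(Z))$.
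\end{itemize}
The ILP of~\cite{WHW} imposes the fixed-point equations, but it admits all of their solutions. As a result, Lemma~20 and Theorem~21 of that paper fail as stated (Example~\ref{ex-ilp}). The standard remedy is to unroll the fixed-point iterations into a circuit and encode its gates. Let $T$ be the number of transitions of $S$, and let $l$ be the total length of the formulas in $\mathcal F$.

\begin{thm}\label{thm-ilp}
Given $S$, $\mathcal F$ and the numbers $\lambda_i(x_i)$, one can construct a $0$--$1$ linear program with $\mathcal O(k|Q|Tl)$ variables and nonzero coefficients whose optimal solutions encode exactly the maximizers of $g(\cdot,x)$. One further constraint restricts the maximization to the laws with $n_i(\eta)=n$.
\end{thm}

\section{Conclusion}

For independent regular costs, the optimality of \PO{} can be proved without characterizing incentive compatible mechanisms. Unit prices show that \PO{} earns $\E[G(x)]$, and one rescaling of quantiles shows that no competitor earns more. About social laws the argument uses only that they are finitely many, that their values are nonnegative, and that one of them buys nothing. It therefore applies to any multiunit procurement problem with these properties and the same cost model. It would be interesting to find an equally short deviation argument for irregular priors.

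\appendix

\section{Examples}\label{app-ex}

\begin{ex}\label{ex-basic}
There is one agent, and there are two states $q_s$ and $q_1$. A proposition $d$ holds only at $q_1$. At $q_s$ the action \emph{stay} loops and the action \emph{go} leads to $q_1$. At $q_1$ the only action loops. The single feature is $\varphi=\coal{\emptyset}(\neg d)\,\mathcal U d$, with weight $3$. It says that every run reaches $q_1$. The cost is uniform on $[0,1]$, so $\lambda_1(t)=2t$.

The three laws forbid nothing, \emph{go}, and \emph{stay}. Their virtual profits are $0$, $-2x_1$ and $3-2x_1$. So \PO{} always forbids \emph{stay}, pays $\theta_1=1$, and earns $2=\E[3-2x_1]$. Continuing $\lambda_1(t)=2t$ beyond the support would raise the payment to $3/2$, which is not optimal.
\end{ex}

\begin{ex}\label{ex-ilp}
Apply the program {\sc ILP-Dom-SL} of~\cite{WHW} to Example~\ref{ex-basic}, with a bid $x_1>0$. Its constraints (50)--(56) require that $\varphi$ be marked true at a state exactly when either $d$ holds there, or $\neg d$ holds there and $\varphi$ is marked true at all remaining successors.

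Forbid nothing and mark $\varphi$ true at both states. Give $d$ and $\neg d$ their true values, and give each auxiliary variable the value of the Boolean expression that defines it. This assignment is feasible and has objective value $3$. Every assignment that forbids an action has objective value at most $3-2x_1<3$. The program therefore returns the empty law. The true virtual profit of that law is $0$, whereas the maximum is $3-2x_1\ge1$.
\end{ex}

\section{Results and Their Proofs}\label{app-proofs}

\setcounter{thm}{0}
\renewcommand{\theHthm}{app.\arabic{thm}}

\begin{lm}
\PO{} is truthful and ex post IR, and its expected profit is $\E[G(x)]$.
\end{lm}

\begin{proof}
Fix $i$ and $x_{-i}$, and write $R(t)=R_i^*(t,x_{-i})$ and $P(t)=P_i^*(t,x_{-i})$. Let $t<t'$. If $\lambda_i(t)=\lambda_i(t')$, the two bids select the same law. Otherwise, each of the two selected laws is at least as good as the other at its own bid. Adding these two inequalities gives $(\lambda_i(t')-\lambda_i(t))(R(t)-R(t'))\ge0$. So $R$ is nonincreasing.

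With $\theta_j$ as in~\eqref{eq-theta}, it follows that $R(t)\ge j$ for $t<\theta_j$ and $R(t)<j$ for $t>\theta_j$. Substituting $R=\sum_{j=1}^{N_i}\mathbf 1[R\ge j]$ into the payment rule gives
\[
P(t)=\sum_{j=1}^{R(t)}\bigl(t+(\theta_j-t)\bigr)=\sum_{j=1}^{R(t)}\theta_j .
\]
An agent with cost $x_i$ who bids $t$ thus has utility $\sum_{j\le R(t)}(\theta_j-x_i)$. The bid $t=x_i$ collects every positive term $\theta_j-x_i$ and no negative one. This proves truthfulness and ex post IR.

The $j$th unit is bought with probability $F_i(\theta_j)$. By~\eqref{eq-product},
\[
\E_{x_i}[P(x_i)]=\sum_j\theta_jF_i(\theta_j)=\sum_j\int_0^{\theta_j}\lambda_i(t)f_i(t)\,dt=\E_{x_i}[\lambda_i(x_i)R(x_i)].
\]
Averaging over $x_{-i}$ and summing over $i$, the expected profit is $\E[g(\hat R^*(x),x)]=\E[G(x)]$.
\end{proof}

\begin{lm}
Every BNIC and IR mechanism satisfies $\E[\sigma(x)]\le s^{-k}\,\E[G(x)]$ for all $s\in(0,1)$.
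\end{lm}

\begin{proof}
We may assume that the expected payments are finite, since otherwise $\E[\sigma(x)]=-\infty$. Define $y_i\le x_i$ by
\[
F_i(y_i)=sF_i(x_i).
\]
The quantiles $F_i(x_i)$ are independent and uniform on $[0,1]$. So $y_i$ is distributed as $x_i$ conditioned on the event $F_i(x_i)\le s$, which has probability $s$. Likewise $y=(y_1,\dots,y_k)$ is distributed as $x$ conditioned on an event of probability $s^k$. Since $\hat u_i\ge0$ and $G\ge0$,
\begin{equation}\label{eq-condition}
\E[\hat u_i(x_i)]\ge s\,\E[\hat u_i(y_i)]\qquad\text{and}\qquad \E[G(x)]\ge s^k\,\E[G(y)].
\end{equation}
By BNIC, type $y_i$ does not gain by bidding $x_i$, that is, $\hat u_i(y_i)\ge p_i(x_i)-y_ir_i(x_i)$. Inserting this into the first inequality of~\eqref{eq-condition} and rearranging gives
\begin{equation}\label{eq-deviation}
(1-s)\,\E[p_i(x_i)]\ge\E[(x_i-sy_i)\,r_i(x_i)].
\end{equation}
By~\eqref{eq-product} and regularity,
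\[
(x_i-sy_i)F_i(x_i)=x_iF_i(x_i)-y_iF_i(y_i)=\int_{y_i}^{x_i}\lambda_i(t)f_i(t)\,dt\ge\lambda_i(y_i)(1-s)F_i(x_i).
\]
Thus $x_i-sy_i\ge(1-s)\lambda_i(y_i)$ whenever $x_i>0$. Since $r_i\ge0$ and $y_i$ depends only on $x_i$, inequality~\eqref{eq-deviation} gives $\E[P_i(x)]\ge\E[\lambda_i(y_i)R_i(x)]$. Summing over $i$ and using the second inequality of~\eqref{eq-condition},
\[
\E[\sigma(x)]\le\E[g(\hat R(x),y)]\le\E[G(y)]\le s^{-k}\,\E[G(x)].\qedhere
\]
\end{proof}

\begin{thm}[Wu, Huang and Wang]
For independent regular costs as in Section~\ref{sec-costs}, \PO{} with consistent tie-breaking is truthful and ex post IR, hence BNIC and IR. No BNIC and IR mechanism has a larger expected profit.
\end{thm}

\begin{proof}
Let $s\to1$ in Lemma~\ref{lm-upper} and apply Lemma~\ref{lm-prices}.
\end{proof}

This completes the proof of the main theorem. It also covers randomized competitors, if the expectations in Lemma~\ref{lm-upper} include their coins. The remaining two proofs concern computation.

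\begin{thm}
If $\lambda_i$ is strictly increasing, then $\theta_j=\sup\{t\in X_i:\lambda_i(t)<\tau_j\}$, where
\[
\tau_j=\max_{j\le n\le N_i}\ \min_{0\le m<j}\ \frac{v_n-v_m}{n-m}.
\]
\end{thm}

\begin{proof}
At bid $t$, the best law with $n_i(\eta)=n$ has virtual profit $v_n-n\lambda_i(t)$. If $\lambda_i(t)<\tau_j$, some $n\ge j$ is strictly better than every $m<j$, so $R_i^*(t,x_{-i})\ge j$. If $\lambda_i(t)>\tau_j$, every $n\ge j$ is strictly worse than some $m<j$, so $R_i^*(t,x_{-i})<j$. The set in~\eqref{eq-theta} therefore lies between $\{\lambda_i<\tau_j\}$ and $\{\lambda_i\le\tau_j\}$. These are initial intervals of $X_i$ that differ by at most one point, so they have the same supremum.
\end{proof}

\begin{thm}
Given $S$, $\mathcal F$ and the numbers $\lambda_i(x_i)$, one can construct a $0$--$1$ linear program with $\mathcal O(k|Q|Tl)$ variables and nonzero coefficients whose optimal solutions encode exactly the maximizers of $g(\cdot,x)$. One further constraint restricts the maximization to the laws with $n_i(\eta)=n$.
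\end{thm}

\begin{proof}
Let the bit $b^q_{i,a}$ indicate that $a\in\eta_i(q)$. The constraints $\sum_a b^q_{i,a}\le|\varepsilon_i(q)|-1$ say exactly that $\eta$ is a law. In $S\dag\eta$, a state $q$ belongs to $\Pre_A(Z)$ if and only if
\[
\bigvee_{\vec m_A}\Bigl(\bigwedge_{i\in A}\neg b^q_{i,m_i}\ \wedge\ \bigwedge_{\vec m_{\bar A}}\Bigl(\bigl(\delta(q,\vec m_A,\vec m_{\bar A})\in Z\bigr)\ \vee\ \bigvee_{i\notin A}b^q_{i,m_i}\Bigr)\Bigr).
\]
Here $\vec m_A$ and $\vec m_{\bar A}$ range over the joint actions of $A$ and of its complement at $q$ in $S$. Taken over all $q$, this is a Boolean circuit of size $\mathcal O(kT)$ whose inputs are $b$ and the membership bits of $Z$.

The two maps in Section~\ref{sec-ilp} are monotone on subsets of $Q$. So $|Q|$ iterations from $Q$ reach the greatest fixed point, and $|Q|$ iterations from $\emptyset$ reach the least. By induction on subformulas, we obtain an acyclic circuit of size $\mathcal O(k|Q|Tl)$ that computes from $b$ the truth value of each feature at $q_s$.

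Express conjunctions through $\neg$ and $\vee$, and give each gate a $0$--$1$ variable. Encode $z=\neg w$ by $z=1-w$. Encode $z=\bigvee_h w_h$ by $z\le\sum_h w_h$ and $z\ge w_h$ for all $h$. Since the circuit is acyclic, each law extends to exactly one feasible assignment, in which every gate has its correct value. Then $v(\eta)$ is a weighted sum of output variables and $n_i(\eta)=\sum_{q,a}b^q_{i,a}$. Hence both the objective $g(\eta,x)$ and the constraint $n_i(\eta)=n$ are linear.
\end{proof}

\end{document}
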